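# Distributed Stochastic Approximation Finds Global Minima of Order-Preserving Gradient Systems in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed stochastic approximation (DSA) is known to converge to the root set of a sum of local functions. This paper asks which root is reached. The sum is assumed to be the negative gradient of a possibly nonconvex cost, whose gradient flow preserves the order defined by a convex cone and points inward at the two end points of a known order interval. Submodular costs correspond to the nonnegative orthant. Half of the agents on a ring start at each end point. It is proved that, with high probability, the unmodified algorithm brings every agent close to a global minimizer over the interval. The numbers of agents and of steps are polynomial in the dimension, the inverse accuracy and a bound on the problem constants. If the minimizer is not well separated, a small random linear term is first added to the cost. The local functions need only be bounded and Lipschitz near the interval and assigned to the agents at random, and the noise is a bounded martingale difference sequence. The result extends to translation-invariant networks whose spectral gap is small relative to the initial step size. An example shows that the algorithm can fail from every cost-independent initialization when the step sizes are below the gap.

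**Index Terms**

Distributed stochastic approximation, global optimization, submodular function, order-preserving system, spectral gap.

## I. INTRODUCTION

### A. Background and Motivations

In DSA each agent averages its estimate with those of its neighbors and then moves along a noisy observation of its own function. Bianchi, Fort and Hachem [2] established convergence to the root set of the sum function. Lei and Chen [1] removed the growth restrictions by expanding truncations, with a Lyapunov condition imposed on the sum alone. Their example has nonconvex local costs and a convex total cost, so there is a single root. When the total cost is nonconvex, their theorem does not say which root is found.

Later work gives convergence to local minima [3] and sharper dependence of the rates on the topology [4]. In these analyses the network approximately imitates the centralized algorithm. Convergence to global minima has been obtained by injecting annealing noise [5]; that result holds in probability and gives no rate. The idea that coupled gradient searches may improve on independent ones appears in [6], [7].

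Here we show that slow mixing can give DSA a power that the centralized algorithm lacks. Consider a cost whose gradient flow preserves a cone order. Start one half of the network above the unknown minimizer and the other half below it. If the step size is small, but large compared with the spectral gap, then all agents approach the *global* minimizer (Theorem 3.1). On a ring this takes polynomially many agents and steps. The agents use no function values and no annealing, and none of them needs to start in the basin of the minimizer. With step sizes below the gap, the same algorithm can fail with probability exponentially close to one (Proposition 5.1).

Some structure is unavoidable, since general smooth costs require exponentially many observations in the dimension [8]. For the orthant, our class consists of submodular costs. These can already be minimized in polynomial time by specially designed methods based on a convex extension [9], [10], with far better exponents than ours. What is new for this class is that plain DSA suffices, even when only the sum is submodular. The convex extension relies on the product structure of the orthant. For general cones we know of no earlier polynomial bound, centralized or distributed.

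The proof borrows classical ideas from reaction-diffusion equations: invasion by the deeper well [11], [12], subsolutions obtained from the energy [13], and the sliding method [14]. The closest algorithmic antecedent is threshold saturation in spatially coupled systems [15]–[17], where the boundary of a chain is held at the desired solution. Here that solution is unknown and no agent is held fixed. Risler [18] describes the fronts of generic gradient systems without an order structure, with no quantitative bounds. Our argument works directly on the finite network, and it avoids any estimate that grows exponentially with the running time.

Section II formulates the problem and Section III states the results. The main proof is in Section IV, with two lemmas proved in the Appendices. Section V gives the example, and Section VI concludes.

### B. Notations

The norm $\|\cdot\|$ is Euclidean. For a closed convex cone $K\subset\mathbb R^l$, write $x\preceq y$ if $y-x\in K$, and set $K^*=\{\xi:\xi^Tz\ge0\ \forall z\in K\}$.

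The set of agents is $\mathcal V$, with $|\mathcal V|=N$, and $W=[\omega_{ij}]$ is the weight matrix. For an array $U=(u_i)_{i\in\mathcal V}$ of vectors in $\mathbb R^l$, set $(WU)_i=\sum_j\omega_{ij}u_j$ and $\|U\|_\infty=\max_i\|u_i\|$. Arrays are ordered entrywise. A vector is identified with the array all of whose entries equal it.

## II. PROBLEM AND ALGORITHM

### A. Problem formulation

Agent $i$ can observe $f_i:\mathbb R^l\to\mathbb R^l$, and

$$f(x)=\frac1N\sum_{i\in\mathcal V}f_i(x)=-\nabla v(x).$$

Given two points $x^-\preceq x^+$, the goal is to minimize $v$ over

$$\mathcal I=\{x:x^-\preceq x\preceq x^+\}.$$

Let $\mathcal U$ be the set of points within distance $1$ of $\mathcal I$, and let $v^*=\min_{\mathcal I}v$. A point $x\in\mathcal I$ is a *$\delta$-minimizer* if $v(x)\le v^*+\delta$. The diameter of the set of $\delta$-minimizers is denoted by $d(\delta)$.

We call $f$ *order preserving* if, for $x,y\in\mathcal U$ and $\xi\in K^*$,

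$$x\preceq y,\quad \xi^T(y-x)=0\quad\Longrightarrow\quad\xi^T\big(f(y)-f(x)\big)\ge0. \tag{1}$$

This is the usual quasimonotonicity condition, under which the flow of $\dot x=f(x)$ preserves $\preceq$; see [19].

### B. Examples of order-preserving costs

*1) Submodular costs.* If $K=\mathbb R^l_+$ and $v$ is twice differentiable, then (1) holds when the off-diagonal entries of the Hessian are nonpositive. The diagonal entries are unrestricted, and there may be exponentially many local minima.

*2) Submodular set functions.* Let $F=\frac1N\sum_iF_i$ be an integer-valued submodular function on the subsets of $\{1,\dots,l\}$. The $F_i$ are arbitrary set functions bounded by $M\ge1$.

Let $\psi(u)=3u^2-2u^3$ on $[0,1]$, extended by constants. Let $R(x)$ contain each element $n$ independently with probability $\psi(x^{(n)})$. Define

$$v(x)=EF(R(x))+\tfrac12\operatorname{dist}(x,[0,1]^l)^2,\qquad\mathcal I=[-1,2]^l,$$

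and define $f_i$ from $F_i$ in the same way. Then (1) holds for the orthant and $v^*=\min F$. One sample of $R(x)$ and $2l$ evaluations of $F_i$ give a bounded unbiased observation of $f_i(x)$. If $v(x)\le v^*+\delta$, then $R(x)$ minimizes $F$ exactly with probability at least $1-\delta$.

*3) Monotone fixed-point problems.* Let $v(x)=\frac12\|x\|^2-\Psi(x)$, where $\nabla\Psi$ is nondecreasing for $\preceq$. Then (1) holds, whatever the cone. In particular $K$ may be the cone of positive semidefinite matrices.

### C. The algorithm

Each agent runs

$$x_{i,k+1}=\sum_j\omega_{ij}x_{j,k}+\gamma_kO_{i,k+1},\qquad O_{i,k+1}=f_i(x_{i,k})+\varepsilon_{i,k+1}. \tag{2}$$

This is the algorithm of [1] as long as no truncation occurs. The cone is not used in (2). Write $X_k=(x_{i,k})_{i\in\mathcal V}$.

## III. CONVERGENCE RESULTS

### A. Assumptions

A single number $L\ge\max\{l,4\}$ bounds all the problem constants.

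**A1** There is $e\in K$ with $\|e\|\le L$ such that $e+z\in K$ whenever $\|z\|\le1$. If $0\preceq z\preceq z'$, then $\|z\|\le L\|z'\|$. Further, $\|x\|\le L$ on $\mathcal U$.

**A2** $f=-\nabla v$ satisfies (1), $f(x^-)\succeq e/L$, and $f(x^+)\preceq-e/L$.

**A3** On $\mathcal U$, each $f_i$ is $L$-Lipschitz and $\|f_i\|\le L$. The $N$ given functions are assigned to the agents by a uniformly random permutation.

**A4** $\mathcal V$ is a finite abelian group with $N\ge2$, and $\omega_{ij}=w(j-i)$. Here $w$ is a symmetric probability on $\mathcal V$ whose support generates $\mathcal V$. Moreover $w(0)\ge1/2$, and each nonzero value of $w$ is at least $1/L$.

**A5** There is a filtration $\{\mathcal F_k\}$, with the assignment $\mathcal F_0$-measurable, to which the noise is adapted. Whenever $x_{i,k}\in\mathcal U$, we have $E[\varepsilon_{i,k+1}\mid\mathcal F_k]=0$ and $\|\varepsilon_{i,k+1}\|\le L$.

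For the orthant one may take $e=\mathbf 1$, and for semidefinite matrices the identity. By A1,

$$-\|z\|e\preceq z\preceq\|z\|e\qquad\forall z\in\mathbb R^l. \tag{3}$$

The local functions need not be gradients or order preserving, and nothing is assumed outside $\mathcal U$. The noise may depend on the state, be correlated across agents, or vanish.

A4 covers rings, tori and circulant graphs. Let $D$ be the diameter of the graph, and let $1-\lambda$ be the second largest eigenvalue of $W$. The characters of $\mathcal V$ form a basis of eigenvectors. Fix a character $\chi$ with eigenvalue $1-\lambda$, and take

$$x_{i,0}=x^+\ \text{ if }\operatorname{Re}\chi(i)>0,\qquad x_{i,0}=x^-\ \text{ otherwise}. \tag{4}$$

For $\gamma>0$ and $\nu\in(1/2,1]$, the step sizes are

$$\gamma_k=\gamma\,(1+k/T)^{-\nu},\qquad T=\lceil D/\gamma\rceil. \tag{5}$$

### B. Convergence Theorem

**Theorem 3.1:** There is an absolute constant $p$ with the following property. Assume A1–A5, let $\delta\in(0,1]$ and $Q=L/\delta$, and suppose

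$$\lambda Q^{p}\le\gamma\le Q^{-p}. \tag{6}$$

Let the estimates be generated by (2), (4), (5), and let $x^0$ minimize $v$ over $\mathcal I$. Then, with probability at least $1-N^2\exp(-\gamma^{-1/20})$, all estimates stay in $\mathcal U$ and the following hold.

i) For every $k\ge T$ there are $\delta$-minimizers $a_k,b_k$ such that
$$a_k-\delta e\preceq x_{i,k}\preceq b_k+\delta e\qquad\forall i\in\mathcal V.$$

ii) $\|x_{i,k}-x^0\|\le(L+1)d(\delta)+\delta$ for all $i\in\mathcal V$ and $k\ge T$.

iii) If $f$ has no root other than $x^0$ within the distance in ii), then $x_{i,k}\to x^0$ for all $i\in\mathcal V$.

**Remark 3.2:** Take the ring with $w(0)=1/2$ and $w(\pm1)=1/4$. Then $\lambda=\sin^2(\pi/N)$, and (4) splits the ring into two halves. Condition (6) holds with

$$\gamma=Q^{-p},\qquad N=\lceil\pi Q^p\rceil,$$

and then $T\le NQ^p$. For large $p$ the failure probability is at most $1/Q$.

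If $v(x)-v^*\ge\mu\|x-x^0\|^2$ on $\mathcal I$, then $d(\delta)\le2\sqrt{\delta/\mu}$. Hence any prescribed distance from $x^0$ is reached with numbers of agents and steps polynomial in $L$, $1/\mu$ and the inverse of that distance.

**Remark 3.3:** On the event of Theorem 3.1 we have $\|x_{i,k}\|\le L$. The theorem therefore applies unchanged to the algorithm with expanding truncations of [1], provided its first truncation bound is at least $L$.

A random linear term removes the need for a well separated minimizer.

**Corollary 3.4:** Assume A1–A5 and let $\delta_1,\eta\in(0,1]$. Draw $\beta$ uniformly from $[-\varrho,\varrho]^l$, where $\varrho=\delta_1/(4L^2)$, and subtract it from every observation. Suppose (6) holds with

$$Q=2L/\delta,\qquad\delta=\eta^2\delta_1^3/(48L^5)^2,$$

and use (4), (5). Then, with probability at least $1-\eta-N^2\exp(-\gamma^{-1/20})$,

$$v(x_{i,k})\le v^*+\delta_1\qquad\forall i\in\mathcal V,\ \forall k\ge T.$$

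The proof is in Appendix C. In Example 2 one may take $L=O(lM)$. Thus DSA on a ring, followed by sampling $R(x)$, minimizes the set function exactly with any fixed success probability below one, in time polynomial in $l$ and $M$.

## IV. PROOF OF THEOREM 3.1

The proof has three steps.

1) The noise and the differences between local functions are absorbed into a small correction of the estimates.
2) A sequence that lies below the corrected estimates, and moves upward slightly more slowly, is shown to slide over the whole network.
3) Such a sequence is constructed with one nearly optimal entry.

Set

$$\theta=\frac{\delta}{8L^2},\qquad s=\frac{\theta}{4L^2},\qquad t=\lceil\gamma^{-2/3}\rceil,\qquad m=\lceil\gamma^{-1/4}\rceil.$$

Since $Q\ge4$ and $s\ge Q^{-9}$, condition (6) makes any fixed positive power of $\gamma$ or of $\lambda/\gamma$ smaller than any fixed monomial in $s$ and $1/L$, once $p$ is large. We use this finitely many times, with the words "for large $p$".

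The character $\chi$ takes each $q$-th root of unity equally often, for some $2\le q\le N$, and

$$\sum_j\omega_{ij}|\chi(i)-\chi(j)|^2=2\lambda. \tag{7}$$

Some $g$ with $w(g)\ge1/L$ has $\chi(g)\ne1$, and so $|\chi(g)-1|\ge4/q$. Hence

$$1/N\le1/q\le\sqrt{L\lambda}. \tag{8}$$

### A. Auxiliary Sequences

Define $\Phi_k(U)_i=(WU)_i+\gamma_kf(u_i)$.

**Lemma 4.1:** For large $p$ the following hold.

i) If $U\preceq U'$ and all their entries are within distance $1/2$ of $\mathcal I$, then
$$\Phi_k(U)\preceq\Phi_k(U')+\tfrac18\gamma_k\theta e.$$

ii) If $U\in\mathcal I^N$ and $-e/(2L)\preceq R\preceq e/(2L)$, then $\Phi_k(U)+\gamma_kR\in\mathcal I^N$.

*Proof:* See Appendix A.

Let $H_k$ have entries $f_i(x_{i,k})-f(x_{i,k})$, and let $\varepsilon_k=(\varepsilon_{i,k})_{i\in\mathcal V}$. Define

$$Z_0=0,\qquad Z_{k+1}=(1-\gamma_k)WZ_k+\gamma_k(H_k+\varepsilon_{k+1}),\qquad Y_k=X_k-Z_k.$$

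Then (2) gives

$$Y_{k+1}=\Phi_k(Y_k)+\gamma_kR_k,\qquad(R_k)_i=f(x_{i,k})-f(y_{i,k})+(WZ_k)_i. \tag{9}$$

**Lemma 4.2:** For large $p$ there is an event $\Omega_0$, of probability at least $1-N^2\exp(-\gamma^{-1/20})$, on which

$$Y_k\in\mathcal I^N,\qquad\|Z_k\|_\infty\le s/4,\qquad\|R_k\|_\infty\le\theta/8\qquad\forall k\ge0, \tag{10}$$

$$\|y_{i,k}-y_{j,k}\|\le s\qquad\text{whenever }\omega_{ij}>0\text{ and }k\ge t. \tag{11}$$

*Proof:* See Appendix B.

### B. Sliding Subsolutions

Call a sequence $U_k\in\mathcal I^N$, $k\ge k_0$, a *subsolution* if

$$U_{k+1}\preceq\Phi_k(U_k)-\gamma_k\theta e.$$

Define $(\tau_gU)_i=u_{i-g}$. By A4, if $\{U_k\}$ is a subsolution, so is $\{\tau_gU_k\}$ for every $g\in\mathcal V$.

**Lemma 4.3:** On $\Omega_0$, let $\{U_k\}$ be a subsolution with $U_{k_0}\preceq Y_{k_0}$. Then $U_k\preceq Y_k$ for all $k\ge k_0$. If $k_0=0$, then in addition

$$u_{j,T}\preceq y_{i,T}\qquad\forall i,j\in\mathcal V.$$

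*Proof:* Suppose $Y_k\succeq U_k+\sigma e$ with $0\le\sigma\le s$. We have $\sigma\|e\|\le1/2$ and

$$\|f(u_{i,k}+\sigma e)-f(u_{i,k})\|\le L^2s=\theta/4.$$

By (3), (9), (10) and Lemma 4.1 i),

$$\begin{aligned}Y_{k+1}&\succeq\Phi_k(U_k+\sigma e)-\tfrac14\gamma_k\theta e\\&\succeq\Phi_k(U_k)+\sigma e-\tfrac12\gamma_k\theta e\\&\succeq U_{k+1}+\big(\sigma+\tfrac12\gamma_k\theta\big)e.\end{aligned} \tag{12}$$

Taking $\sigma=0$ proves the first assertion.

Now let $k_0=0$ and $n=\lceil1/(L^2\gamma)\rceil$. For large $p$, both $t$ and $n$ are at most $1/(2\gamma)$, so $t+Dn\le T$. Also $\gamma_k\ge\gamma/2$ for $k\le T$.

Suppose $\tau_gU_k\preceq Y_k$, where $t\le k\le T-n$. Apply (12) to $\tau_gU$ for $n$ steps, replacing the coefficient of $e$ by $s$ whenever it exceeds $s$. Since $n\gamma\theta/4\ge s$, we obtain

$$Y_{k+n}\succeq\tau_gU_{k+n}+se.$$

If $w(g')>0$, then (3) and (11) give

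$$y_{i,k+n}\succeq y_{i-g',k+n}-se\succeq u_{i-g'-g,k+n}.$$

Thus $\tau_{g+g'}U_{k+n}\preceq Y_{k+n}$.

We start from $U_t\preceq Y_t$. By induction, at time $t+jn$ the array $Y$ dominates every translate of $U$ by an element within graph distance $j$ of $0$. Taking $j=D$ and using the first assertion gives $\tau_gU_T\preceq Y_T$ for all $g$. ∎

Set $v_\theta(x)=v(x)+\theta e^Tx$ and $v_\theta^*=\min_{\mathcal I}v_\theta$.

**Lemma 4.4:** For large $p$ there are a subsolution $\{U_k\}_{k\ge0}$ with $U_0\preceq X_0$ and an agent $j$ such that

$$v_\theta(u_{j,T})\le v_\theta^*+\delta/2.$$

*Proof:* Let $a$ minimize $v_\theta$ over $\mathcal I$. Put $S=\{i:\operatorname{Re}\chi(i)>0\}$ and $\alpha=(\lambda/\gamma)^{1/3}$, and define

$$c_i=\min\{1,\max\{0,\operatorname{Re}\chi(i)\}/\alpha\},\qquad u_{i,0}=x^-+c_i(a-x^-).$$

By (4), $U_0\preceq X_0$. Continue by

$$u_{i,k+1}=\begin{cases}\Phi_k(U_k)_i-\gamma_k\theta e,&i\in S,\\ x^-,&i\notin S.\end{cases}$$

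Since $\theta\le1/(2L)$, Lemma 4.1 ii) gives $\Phi_k(U_k)-\gamma_k\theta e\in\mathcal I^N$ whenever $U_k\in\mathcal I^N$. Hence $U_k\in\mathcal I^N$ for all $k$, and $\{U_k\}$ is a subsolution.

Consider the energy

$$E_k(U)=\gamma_k\sum_{i\in S}\big(v_\theta(u_i)-v_\theta^*\big)+\frac14\sum_{i,j}\omega_{ij}\|u_i-u_j\|^2.$$

The passage from $U_k$ to $U_{k+1}$ is a gradient step of unit length for $E_k$ in the variables $(u_i)_{i\in S}$. The eigenvalues of $W$ lie in $[0,1]$, so this gradient has Lipschitz constant at most $1+\gamma_kL\le2$ on the convex set $\mathcal I^S$. Therefore $E_k(U_{k+1})\le E_k(U_k)$. Also $E_{k+1}\le E_k$ on $\mathcal I^N$, because $\gamma_k$ decreases. Consequently

$$E_T(U_T)\le E_0(U_0). \tag{13}$$

For large $p$, (8) gives $1/q\le\sqrt{\lambda/\gamma}\le\alpha\le1/4$. Counting roots of unity on arcs yields

$$|S|\ge N\Big(\frac12-\frac1q\Big)\ge\frac N4,\qquad\#\{i\in S:c_i<1\}\le N\Big(\frac\alpha2+\frac2q\Big)\le3\alpha N.$$

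The oscillation of $v_\theta$ on $\mathcal I$ is at most $4L^2$, and $\|u_{i,0}-u_{j,0}\|\le2L|\chi(i)-\chi(j)|/\alpha$. So (7) gives

$$E_0(U_0)\le12L^2\gamma\alpha N+2L^2N\lambda/\alpha^2=14L^2\gamma\alpha N.$$

By (13) and $\gamma_T\ge\gamma/2$, some $j\in S$ satisfies

$$v_\theta(u_{j,T})-v_\theta^*\le112L^2\alpha.$$

The right side is at most $\delta/2$ for large $p$. ∎

### C. Proof of Theorem 3.1

We work on $\Omega_0$. By (10), all estimates lie within distance $s/4$ of $\mathcal I$.

First, we prove i). Take $\{U_k\}$ and $j$ from Lemma 4.4, and define

$$a_T=u_{j,T},\qquad a_{k+1}=a_k+\gamma_k\big(f(a_k)-\theta e\big),\quad k\ge T.$$

By Lemma 4.1 ii), $a_k\in\mathcal I$, so the constant arrays $a_k$ form a subsolution. Since $Y_0=X_0$, the second assertion of Lemma 4.3 gives $a_T\preceq Y_T$. The first assertion then gives $a_k\preceq Y_k$ for all $k\ge T$.

The recursion for $a_k$ is gradient descent for $v_\theta$ with $\gamma_kL\le1$. Hence $v_\theta(a_k)\le v_\theta^*+\delta/2$, and

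$$v(a_k)\le v^*+\delta/2+\theta e^T(x^0-a_k)\le v^*+\delta/2+2\theta L^2<v^*+\delta.$$

The assumptions remain valid when $K,e$ are replaced by $-K,-e$ and $x^-,x^+$ are interchanged. Repeat the argument in this reversed order, with $-\operatorname{Re}\chi$ in place of $\operatorname{Re}\chi$ in Lemma 4.4. This gives $\delta$-minimizers $b_k$ with

$$a_k\preceq y_{i,k}\preceq b_k\qquad\forall i\in\mathcal V,\ \forall k\ge T. \tag{14}$$

Since $\|Z_k\|_\infty\le\delta$, assertion i) follows from (3).

Second, A1 and (14) give

$$\|y_{i,k}-a_k\|\le L\|b_k-a_k\|\le Ld(\delta).$$

Together with $\|a_k-x^0\|\le d(\delta)$, this proves ii).

Finally, we prove iii). The observations are bounded and $\gamma_k\to0$, so (2) and $\lambda>0$ imply that all $x_{i,k}$ approach their average $\bar x_k$. Therefore

$$\bar x_{k+1}=\bar x_k+\gamma_k\big(f(\bar x_k)+\bar\varepsilon_{k+1}+o(1)\big),$$

where $\bar\varepsilon_{k+1}$ is the average noise. By A5 and $\sum_k\gamma_k^2<\infty$, the series $\sum_k\gamma_k\bar\varepsilon_{k+1}$ converges a.s. on $\Omega_0$.

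The set $\Lambda$ of limit points of $\bar x_k$ is compact and lies in the interior of $\mathcal U$. By the ODE method [20, Proposition 4.1 and Theorem 5.7], $\Lambda$ is invariant under the flow of $f$ in both time directions. Since $v$ strictly decreases along nonconstant trajectories, its maximum and minimum on $\Lambda$ are attained at roots. By ii) both roots equal $x^0$. Thus $v$ is constant on $\Lambda$, every point of $\Lambda$ is a root, and $\Lambda=\{x^0\}$. ∎

## V. EXAMPLE

This example shows that a lower bound on $\gamma$ in terms of $\lambda$, as in (6), cannot be dropped.

Let $l$ be even, and let $A\subset\{1,\dots,l\}$ have $l/2$ elements. Set

$$u(x)=\frac2l\sum_{n\in A}x^{(n)},\qquad u'(x)=-\frac2l\sum_{n\notin A}x^{(n)}.$$

Let $G(0)=0$ and $G'(z)=\min\{3,\max\{-1,8z-5\}\}$, and define

$$v(x)=\frac12\|x\|^2-\frac l2\big(G(u(x))+G(u'(x))\big),\qquad\mathcal I=[-4,4]^l. \tag{15}$$

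Since $G$ is convex, $v$ is submodular. With $f_i=f$, conditions A1–A3 hold for the orthant and $L=O(l)$.

The function $z^2/2-G(z)$ has two nondegenerate local minima: the value $-1/2$ at $z=-1$ and the value $-3/2$ at $z=3$. Hence the global minimizer $x^0$ equals $3$ on $A$ and $-3$ off $A$, and the growth condition of Remark 3.2 holds with an absolute constant $\mu$. So a ring of polynomial size finds $x^0$ in polynomial time, for every $A$.

**Proposition 5.1:** Let $W$ be symmetric and doubly stochastic, with norm at most $1-\lambda$ on the orthogonal complement of $\mathbf 1$, where $\lambda\in(0,1]$. Run (2) on (15), with $f_i=f$, no noise, and $0<\gamma_k\le\lambda/256$. Let $A$ be uniformly random, and let the initial values in $\mathcal I$ be independent of $A$. Then, with probability at least $1-e^{-l/1024}$,

$$v(\bar x_k)\ge v^*+l/2\qquad\forall k\ge0.$$

*Proof:* Condition on $\bar x_0$. The number $u(\bar x_0)+u'(\bar x_0)$ is twice the difference between the mean of the coordinates in $A$ and the mean of all coordinates. By Hoeffding's inequality for sampling without replacement [21], it exceeds $1/2$ with probability at most $e^{-l/1024}$. Otherwise one of its two terms is at most $1/4$. The two cases are identical, so assume $u(\bar x_0)\le1/4$.

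The scalars $z_{i,k}=u(x_{i,k})$ satisfy

$$z_{i,k+1}=\sum_j\omega_{ij}z_{j,k}+\gamma_k\big(G'(z_{i,k})-z_{i,k}\big).$$

Let $\bar z_k$ and $\rho_k$ be their mean and standard deviation over the agents. The function $G'(z)-z$ is $7$-Lipschitz, so

$$\rho_{k+1}\le(1-\lambda+7\gamma_k)\rho_k\le(1-\lambda/2)\rho_k,\qquad\rho_0\le4.$$

As long as $\bar z_k\le1/2$, we have $G'(z_{i,k})\le-1+8|z_{i,k}-\bar z_k|$, and hence

$$\max\{\bar z_{k+1},0\}\le\max\{\bar z_k,0\}+8\gamma_k\rho_k.$$

Since $\sum_k8\gamma_k\rho_k\le1/4$, induction gives $\bar z_k\le1/2$ for all $k$.

For $z\le1/2$ we have $z^2/2-G(z)\ge-1/2$. The assertion follows from $\|x\|^2\ge\frac l2\big(u(x)^2+u'(x)^2\big)$. ∎

The case $N=1$, $\lambda=1$ is centralized gradient descent with small steps. On (15) it needs exponentially many restarts from points chosen independently of $A$.

## VI. CONCLUDING REMARKS

For order-preserving gradient systems, the ratio of the step size to the spectral gap can decide which root DSA finds. Below the gap, the network can be trapped just as the centralized algorithm is. Sufficiently far above the gap, and with small steps, two cost-independent starting points suffice for global minimization. On a ring the required resources are polynomial.

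The exponents in the proof are large, and no practical efficiency is claimed. The dependence is polynomial in $L$ and $1/\delta$, not in their logarithms. The sliding argument uses translation invariance, and the treatment of different local functions uses their random assignment. Extensions to irregular networks and to random packet losses remain open.

## APPENDIX A: PROOF OF LEMMA 4.1

Let $u\preceq u'$ be within distance $1/2$ of $\mathcal I$. Put $h=2\gamma_k$, $z=u'-u$ and

$$z_h=z+h\big(f(u')-f(u)\big).$$

Let $P$ be the projection of $z_h$ onto $K$. Since $z\in K$,

$$\|P-z\|\le\|z_h-z\|\le2Lh\le1/2,$$

and so $u+P\in\mathcal U$.

If $z_h\notin K$, then $z_h=P-r\xi$, where $r=\operatorname{dist}(z_h,K)$ and $\xi\in K^*$ is a unit vector with $\xi^TP=0$. Using $\xi^Tz\ge0$ and applying (1) to the pair $u,\,u+P$, we get

$$-r=\xi^Tz_h\ge h\,\xi^T\big(f(u+P)-f(u)\big)-hL\|P-z\|\ge-2L^2h^2.$$

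In either case, (3) gives $z_h\succeq-8L^2\gamma_k^2e$.

Now write

$$\Phi_k(U')_i-\Phi_k(U)_i=\big((W-\tfrac12I)(U'-U)\big)_i+\tfrac12\big[u_i'-u_i+2\gamma_k(f(u_i')-f(u_i))\big].$$

The first term lies in $K$, because $W-\frac12I$ has nonnegative entries. The second is $\succeq-4L^2\gamma_k^2e$. For large $p$ we have $4L^2\gamma\le\theta/8$, which proves i).

For ii), compare $U$ with the constant array $x^-$. By i) and A2,

$$\Phi_k(U)\succeq x^-+\gamma_k\Big(\frac1L-\frac\theta8\Big)e\succeq x^-+\frac{\gamma_k}{2L}e.$$

Similarly $\Phi_k(U)\preceq x^+-\gamma_ke/(2L)$, and ii) follows. ∎

## APPENDIX B: PROOF OF LEMMA 4.2

**Step 1: Smoothing by $W$.** We claim that, if $w(g)>0$ and $n\ge0$, then

$$\sum_j\big|(W^n)_{i+g,j}-(W^n)_{ij}\big|\le\sqrt{2L/(n+1)}. \tag{B.1}$$

For $g\ne0$, write

$$W=\frac2L\cdot\frac{I+\tau}2+\Big(1-\frac2L\Big)W',\qquad\tau=\tau_{-g},$$

where $W'$ is stochastic and commutes with $\tau$. Then $W^n$ is the expectation of $\big(\frac{I+\tau}2\big)^B(W')^{n-B}$, where $B$ is binomial with parameters $n$ and $2/L$.

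By unimodality of the binomial coefficients, each absolute row sum of $(I-\tau)\big(\frac{I+\tau}2\big)^B$ is at most

$$2\max_j\binom Bj2^{-B}\le\frac2{\sqrt{B+1}}.$$

Since $E(B+1)^{-1}\le L/(2(n+1))$, Jensen's inequality gives (B.1).

Next, fix a row of $W^m$. Join an agent where this row is largest to one where it is at most $1/N$, by a path without repeated vertices. The support of $w$ has at most $L$ elements. Summing the increments along the path, and using translation invariance, (B.1) and (8), we get

$$\max_{i,j}(W^m)_{ij}\le\frac1N+L\sqrt{2L/m}\le2L^2\gamma^{1/8}. \tag{B.2}$$

**Step 2: The event $\Omega_0$.** For $j<k$ set $\pi_{j,k}=\gamma_j\prod_{n=j+1}^{k-1}(1-\gamma_n)$. Then

$$Z_k=\sum_{j<k}\pi_{j,k}W^{k-1-j}(H_j+\varepsilon_{j+1}),\qquad\sum_{j<k}\pi_{j,k}\le1. \tag{B.3}$$

By (5), $\gamma_{j+1}^{-1}-\gamma_j^{-1}\le1/(\gamma T)\le1$. Equivalently $\gamma_j(1-\gamma_{j+1})\le\gamma_{j+1}$, and so $\pi_{j,k}\le\gamma_{k-1}$.

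Let $\tilde\varepsilon_{i,k+1}$ equal $\varepsilon_{i,k+1}$ if $x_{i,k}\in\mathcal U$, and $0$ otherwise. Define $\Omega_0$ by the two conditions

$$\Big\|\sum_{j<k}\pi_{j,k}W^{k-1-j}\tilde\varepsilon_{j+1}\Big\|_\infty\le\frac s{16}\qquad\forall k\ge1, \tag{B.4}$$

$$\Big\|\sum_j(W^m)_{ij}f_j(x)-f(x)\Big\|\le\frac s{16}\qquad\forall i\in\mathcal V,\ \forall x\in\mathcal U. \tag{B.5}$$

For (B.4) we use Pinelis's inequality [22]. A martingale in a Euclidean space, whose increments are bounded by constants with sum of squares $b^2$, has norm exceeding $r$ with probability at most $2e^{-r^2/(2b^2)}$.

For fixed $i$ and $k$ we have $b^2\le L^2\gamma_{k-1}$. Put $J=s^2/(512L^2\gamma)$, which exceeds $\gamma^{-1/2}$ for large $p$. Since $T\le2N/\gamma$, condition (B.4) fails with probability at most

$$2N\sum_{k\ge0}e^{-J\sqrt{1+k/T}}\le10NTe^{-J}\le\tfrac12N^2\exp(-\gamma^{-1/20}).$$

For (B.5), fix $i$, a point $x\in\mathcal U$ and a unit vector $z$. The numbers $z^Tf_j(x)$, $j\in\mathcal V$, form a random permutation of fixed numbers in $[-L,L]$ with mean $z^Tf(x)$. They are therefore negatively associated [23]. The moment generating function of a nonnegatively weighted sum of them is at most that for independent variables with the same marginals. Hoeffding's bound [21] and (B.2) now give

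$$P\Big\{\sum_j(W^m)_{ij}z^T\big(f_j(x)-f(x)\big)>\frac s{64}\Big\}\le\exp\Big(-\frac{s^2}{2^{14}L^4\gamma^{1/8}}\Big).$$

Let $z$ range over a $\frac12$-net of the unit sphere with at most $5^l$ points. Let $x$ range over an $s/(64L)$-net of $\mathcal U$ with at most $(129L^2/s)^l$ points. If none of the displayed events occurs, then (B.5) holds, by the Lipschitz bound. Since $l\le L$, for large $p$ the probability that (B.5) fails is at most

$$N(645L^2/s)^l\exp(-\gamma^{-1/10})\le\tfrac12N\exp(-\gamma^{-1/20}).$$

This proves the stated bound on $P(\Omega_0)$.

**Step 3: Induction on $\Omega_0$.** Suppose $Y_j\in\mathcal I^N$ and $\|Z_j\|_\infty\le s/4$ for all $j\le k$. This is true for $k=0$. Then $X_0,\dots,X_k$ have entries in $\mathcal U$, and the observations made at these points have norm at most $2L$.

For $t\le j\le k$, iterate (2) over $t$ steps to obtain

$$\|X_j-W^tX_{j-t}\|_\infty\le2L\gamma t.$$

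By (B.1), any neighbors $i,i'$ satisfy

$$\|x_{i,j}-x_{i',j}\|\le L\sqrt{2L/t}+4L\gamma t\le5L^2\gamma^{1/3}. \tag{B.6}$$

Row $i$ of $W^m$ is supported within graph distance $m$ of $i$. Apply (B.5) at $x=x_{i,j}$, and use (B.6) and the Lipschitz bound. This gives

$$\|W^mH_j\|_\infty\le\frac s{16}+10L^3m\gamma^{1/3}\le\frac s{16}+20L^3\gamma^{1/12},\qquad t\le j\le k.$$

The same bound holds for every higher power of $W$.

In the expression (B.3) for $Z_{k+1}$, at most $t+m$ of the terms involving $H_j$ have $j<t$ or $k-j<m$. Each of these has norm at most $2L\gamma$. Together with (B.4), this yields

$$\|Z_{k+1}\|_\infty\le\frac s8+20L^3\gamma^{1/12}+8L\gamma^{1/3}\le\frac s4$$

for large $p$.

Furthermore, $\|R_k\|_\infty\le(L+1)s/4\le\theta/8$. By (3), (9) and Lemma 4.1 ii), $Y_{k+1}\in\mathcal I^N$. This closes the induction and proves (10).

Finally, (11) follows from (B.6), because $5L^2\gamma^{1/3}+s/2\le s$ for large $p$. ∎

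## APPENDIX C: PROOF OF COROLLARY 3.4

We have $\|\beta\|\le\delta_1/(4L)$. Given $\beta$, the functions $f_i-\beta$ and the cost $v(x)+\beta^Tx$ satisfy A1–A5 with $2L$ in place of $L$. Let $x^\beta$ minimize this cost over $\mathcal I$, and let $d_\beta$ be the diameter of its set of $\delta$-minimizers. We bound $d_\beta$ by a continuous version of the isolation argument of [24].

The function

$$V(\beta)=\min_{x\in\mathcal I}\{v(x)+\beta^Tx\}$$

is concave and $L$-Lipschitz. Fix a coordinate $n$ and a number $h>0$. Let $V_\pm$ be the values of $V$ after adding $\pm h$ to $\beta^{(n)}$. Every $\delta$-minimizer $x$ satisfies

$$V_\pm\le V(\beta)+\delta\pm hx^{(n)}.$$

Hence the $n$-th coordinates of two $\delta$-minimizers differ by at most

$$\big(2V(\beta)-V_+-V_-+2\delta\big)/h.$$

As a function of $\beta^{(n)}$, $V$ is concave and its derivative has total variation at most $2L$. So the integral of $2V-V_+-V_-$ over $\beta^{(n)}\in\mathbb R$ is at most $2Lh^2$, and its expectation is at most $Lh^2/\varrho$.

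Take $h=\sqrt{\delta\varrho}$ and sum over the $l\le L$ coordinates:

$$Ed_\beta\le2L^2\sqrt{\delta/\varrho}=\frac{\eta\delta_1}{12L^2}.$$

By Markov's inequality, $d_\beta\le\delta_1/(12L^2)$ with probability at least $1-\eta$.

On the intersection of this event with that of Theorem 3.1, assertion ii) gives $\|x_{i,k}-x^\beta\|\le3Ld_\beta+\delta$ for all $k\ge T$. Also $v(x^\beta)\le v^*+2L\|\beta\|\le v^*+\delta_1/2$. Since $v$ is $L$-Lipschitz on $\mathcal U$,

$$v(x_{i,k})\le v^*+\delta_1/2+3L^2d_\beta+L\delta\le v^*+\delta_1.\qquad∎$$
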